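# Which filtrations of a graph product admit a Künneth formula?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent homology (PH) on a box product of colored graphs can be computed from the factors for some filtrations, and reveals new information for others. We ask where the boundary lies. For arbitrary colorings, we characterize the vertex-level and the edge-level filtrations whose diagrams are determined by the same-level PH and the color counts of the factors. For colorings that are stable under message passing, we prove a Künneth formula for *every* filtration, indexed by the representations of groups attached to it. A formula with finitely many terms exists, using any invariants of the factors whatsoever, exactly when these groups have finitely many subgroups of finite index. This is also exactly when finitely many anchor graphs suffice. Every finitely presented group arises from the filtration by distance between colors. It follows that no algorithm decides, for a given class of stable colorings, whether this filtration on products separates graphs that PH cannot.

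## 1 Introduction

Color-based persistent homology supplies graph neural networks with information about components and cycles [3], and its expressive power on a single graph is known [2]. Ji, Souza and Garg [1] extended it to the box product $G\Box H$. They found a filtration under which $G\Box G$ reveals more than $G$. They also showed that for *product filtrations* the diagram of $G\Box H$ can be assembled from the factors, and remarked that this should not be expected in general. Their classifier multiplies each input by seven fixed reference graphs, or *anchors*.

This suggests a question about an individual filtration $f$. **When is the PH of $G\Box H$ under $f$ determined by finitely many numbers computed from $G$ and from $H$ separately?** If these numbers can be read from the PH of the factors, then $f$ adds no expressivity. If no finite list of numbers works, then no finite list of anchors extracts everything that $f$ can see.

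Existing Künneth theorems give sufficient conditions. They treat the sum or the maximum of two filtration functions [4, 5, 6, 7] and, most recently, general order-preserving combinations [8]. They apply to complexes of any dimension, but they start from one filtration on each factor. We restrict to graphs, allow an arbitrary function of the product colors, and obtain conditions that are both necessary and sufficient.

For arbitrary colorings, the filtrations that add nothing are recognized by local rules. For stable colorings, such as those produced by color refinement, the answer is group-theoretic and no algorithm can evaluate it.

Several of our tools are classical. Counting components of pullbacks of graph coverings by double cosets goes back to Stallings [9]. Our groups are Goursat quotients, and the subgroup behind Proposition 2 is Mihailova's fibre product [10]. The undecidability comes from a theorem of Bridson and Wilton [11]. Chandgotia et al. [12] also prove undecidability, in symbolic dynamics, by attaching a finitely presented group to a graph.

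Table 1 lists the results. All proofs are in the Appendix.

*Table 1: Summary of results.*

| **Arbitrary colorings (Section 3)** | |
|---|---|
| Redundant vertex-level filtrations: two forbidden patterns | Theorem 1 |
| Redundant edge-level filtrations: the square rule | Theorem 2 |
| **Stable colorings (Section 4)** | |
| A Künneth formula for every filtration | Theorem 3 |
| Finite formula ⇔ finitely many anchors ⇔ finitely many finite-index subgroups | Theorem 4 |
| **The distance filtration (Section 5)** | |
| Whether the product adds expressivity is undecidable | Theorem 5 |
| The mixed product $G\Box H$ sees more than $G\Box G$ and $H\Box H$ | Theorem 6 |

## 2 Preliminaries

Graphs $G$ and $H$ are finite and simple, with vertex colorings $c$ taking values in finite sets $X$ and $Y$ respectively. The **color counts** of $G$ are its numbers of vertices of each color and of edges of each color pair. They are exactly what the Euler characteristic detects [1, Theorem 2]. An invariant is **additive** if it adds under disjoint union.

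### 2.1 Persistent Homology of the Factors

We write $G\equiv_V G'$ if $G$ and $G'$ have the same color counts and the same diagrams under all vertex-color filtrations. We define $\equiv_E$ likewise with edge-color filtrations, and write $\equiv$ when both hold.

For $\emptyset\ne P\subseteq S\subseteq X$, let $G[S]$ be the subgraph induced by the colors in $S$. Let $n_G(S,P)$ count its components whose set of colors is exactly $P$. For a set $J$ of color pairs, let $b_G(J)$ count the components of the spanning subgraph with the edges whose colors are in $J$. The following restates Theorems 1 and 2 of [2].

**Lemma 1.** *Let $G,G'$ have the same color counts. Then $G\equiv_VG'$ if and only if $n_G=n_{G'}$, and $G\equiv_EG'$ if and only if $b_G=b_{G'}$.*

So each of the three relations is equality of a finite list of additive integer invariants.

### 2.2 Filtrations of Products

The box product $G\Box H$ has vertex set $V(G)\times V(H)$. An edge $gg'$ of $G$ and a vertex $h$ of $H$ give a *horizontal* edge $(g,h)(g',h)$, of type $(c(g)c(g'),\,c(h))$. *Vertical* edges and their types $(x,yy')$ are defined symmetrically.

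**Definition 1.** A **vertex-level filtration** is a matrix $f:X\times Y\to\mathbb R$. The vertex $(g,h)$ enters at time $f(c(g),c(h))$, and an edge enters with its later endpoint. An **edge-level filtration** assigns a positive time to each edge type, and all vertices enter at time $0$. A filtration is **symmetric** if $X=Y$ and it sees the product colors only as unordered pairs, as in [1].

Let $(G\Box H)_t$ be the subgraph present at time $t$. For $s\le t$, put
$$r_{s,t}(G,H)=\#\{\text{components of }(G\Box H)_t\text{ that meet }(G\Box H)_s\}.$$
For fixed $f$ there are finitely many distinct functions $r_{s,t}$, each additive in both arguments. The diagram $\mathrm{PH}(G\Box H,f)$ determines their values. Conversely, these values and the color counts of $G$ and $H$ determine the diagram. Indeed, the counts give the numbers of vertices and edges at each time, and hence the trivial holes and the cycle births.

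**Definition 2.** A vertex-level filtration $f$ is **redundant** if $\mathrm{PH}(G\Box H,f)$ depends only on the $\equiv_V$-classes of $G$ and $H$. For edge-level $f$ we use $\equiv_E$ instead.

A filtration has a **finite Künneth formula** on classes $\mathcal G\times\mathcal H$ if each $r_{s,t}$ can be written there as a finite sum $\sum_i a_i(G)\,a'_i(H)$, with arbitrary real functions $a_i,a'_i$.

**Proposition 1.** *Let $\mathcal G$ and $\mathcal H$ be closed under disjoint union.*

1. *A finite Künneth formula exists if and only if **finitely many anchors suffice**. This means that for some $A_1,\dots,A_k\in\mathcal H$, the color counts of $G\in\mathcal G$ and the diagrams $\mathrm{PH}(G\Box A_i,f)$ determine $\mathrm{PH}(G\Box H,f)$ for every $H\in\mathcal H$.*
2. *Suppose no finite formula exists, and let $I$ be a finite list of additive integer invariants. Then there are $G,G'\in\mathcal G$, $A\in\mathcal H$ and $s\le t$ with $I(G)=I(G')$ and $r_{s,t}(G,A)\ne r_{s,t}(G',A)$.*
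3. *If $f$ is symmetric and $r_{s,t}(G,A)\ne r_{s,t}(G',A)$, then $f$ separates the box squares of $G$ and $G'$, or those of $G\sqcup A$ and $G'\sqcup A$.*

## 3 Redundant Filtrations

For thresholds $s<t$, mark an entry of a matrix by $\star$ if it is at most $s$, by $\bullet$ if it lies in $(s,t]$, and by $\circ$ if it exceeds $t$. The matrix *contains* a pattern if some choice of thresholds produces it as a submatrix, up to reordering rows and columns and transposing. Consider
$$\mathrm{I}=\begin{pmatrix}\bullet&\circ\\ \bullet&\bullet\\ \circ&\bullet\end{pmatrix},\qquad \mathrm{II}=\begin{pmatrix}\bullet&\bullet&\bullet\\ \bullet&\star&\circ\\ \bullet&\circ&\circ\end{pmatrix}.$$

**Notation.** At time $t$, colors $x\in X$ and $y\in Y$ are *compatible* if $f(x,y)\le t$. For a subset $P$ of $X$ or of $Y$, let $N(P)$ be the set of colors on the other side compatible with some element of $P$. A pair $(P,R)$ with $P\subseteq X$ and $R\subseteq Y$ is *admissible* if some $x\in P$ is compatible with all of $R$, and some $y\in R$ is compatible with all of $P$.

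> **Theorem 1 (Vertex level).** A vertex-level filtration $f$ is redundant if and only if it contains neither I nor II. In that case
> $$r_{s,t}(G,H)=\sum_{\substack{(P,R)\text{ admissible at time }t\\ \min_{P\times R}f\,\le\, s}} n_G(N(R),P)\;n_H(N(P),R).\tag{1}$$

**Example 1.** If $f(x,y)=\varphi(a(x),a'(y))$ with $\varphi$ order-preserving, then any two rows are comparable entrywise, and so are any two columns. This excludes both patterns.

A metric on the colors is redundant if and only if it is an ultrametric. Indeed, the sublevel sets of an ultrametric are equivalence relations, and these contain neither pattern. If instead $f(x,z)>\max\{f(x,y),f(y,z)\}$, then rows $x,y,z$ and columns $x,z$ form pattern I.

For the edge level, regard the edge types present at time $t$ as a graph on $X\times Y$, with loops allowed. For a graph $K$ on a set of colors, let $G|K$ consist of the vertices and edges of $G$ whose colors lie in $K$.

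> **Theorem 2 (Edge level).** An edge-level filtration $f$ is redundant if and only if it obeys the *square rule*
> $$\max\{f(xx',y),f(x,yy')\}=\max\{f(xx',y'),f(x',yy')\}$$
> for all $x,x'\in X$ and $y,y'\in Y$, not necessarily distinct. In that case the components of the graph of types at time $t$ are products $K_i\Box L_i$, and for $0\le s\le t$,
> $$r_{s,t}(G,H)=\sum_i\beta_0(G|K_i)\,\beta_0(H|L_i).$$

By Proposition 1(3), every symmetric filtration that fails its criterion separates the box squares of two graphs that are equivalent at its level. The edge-level product filtrations of [1] obey the square rule, while the filtration in Figure 1 of [1] violates it.

## 4 The Groups of a Filtration

We now allow formulas built from any invariants, and turn to the colorings produced by message passing. Let $K$ be a connected graph on $X$, with loops allowed.

**Definition 3.** A graph $G$ is **$K$-stable** if, for every vertex $g$, the colors of the neighbors of $g$ are exactly the neighbors of $c(g)$ in $K$. It is a **lift** of $K$ if each of these colors occurs exactly once among the neighbors of $g$. We write $\mathcal S(K)$ for the class of $K$-stable graphs.

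After color refinement, every connected graph lies in $\mathcal S(K)$ for its quotient graph $K$. So does every graph that color refinement fails to distinguish from it.

Let $F$ be the group of closed walks at a root $o$ of $K$, modulo deleting backtracks $xx'x\to x$. It is a free product of finitely many copies of $\mathbb Z$ and one $\mathbb Z/2$ for each loop. We identify the groups at other vertices with $F$ along fixed walks from $o$. Let $L$ be a connected graph on $Y$, with group $F'$.

A filtration $f$ also filters $K\Box L$. A **block** at time $t$ is a component $T$ of $(K\Box L)_t$. Fix a base vertex in each block. A closed walk in $T$ at this vertex has a horizontal and a vertical projection, and so defines an element of $F\times F'$. These elements form a finitely generated subgroup $\Gamma_T$.

**Definition 4.** Let $Z_T=\{u:(u,1)\in\Gamma_T\}$ and $Z'_T=\{v:(1,v)\in\Gamma_T\}$. The **group of the block** is
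$$Q_T=\Gamma_T/(Z_T\times Z'_T).$$

Informally, $Q_T$ records the loops that neither coordinate can complete unless the other completes one too.

> **Theorem 3 (Künneth formula for stable colorings).** Let $f$ be any vertex-level or edge-level filtration. For each block $T$, every $G\in\mathcal S(K)$ determines a finite $Q_T$-set $\Omega_T(G)$, and every $H\in\mathcal S(L)$ determines a finite $Q_T$-set $\Omega'_T(H)$, such that
> $$r_{s,t}(G,H)=\sum_T\#\big((\Omega_T(G)\times\Omega'_T(H))/Q_T\big)=\sum_T\sum_\rho m_{T,\rho}(G)\,m'_{T,\rho}(H).\tag{2}$$
> Here $T$ runs over the blocks at time $t$ that meet $(K\Box L)_s$, and $\rho$ over the irreducible complex representations of $Q_T$ with finite image. The numbers $m,m'$ are the multiplicities of $\rho$ in the two permutation representations.

Formula (2) is a finite sum for each pair of graphs, but infinitely many $\rho$ may be needed as the graphs vary. The next theorem shows that no other choice of invariants avoids this.

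> **Theorem 4 (Finiteness criterion).** The following are equivalent:
> 1. $f$ has a finite Künneth formula on $\mathcal S(K)\times\mathcal S(L)$.
> 2. Finitely many anchors suffice on $\mathcal S(K)\times\mathcal S(L)$.
> 3. Each group $Q_T$ has only finitely many subgroups of finite index.
>
> If these fail, $K=L$ and $f$ is symmetric, then there are lifts $G\equiv G'$ of $K$ with $\mathrm{PH}(G\Box G,f)\ne\mathrm{PH}(G'\Box G',f)$.

## 5 The Distance Filtration

In this section $K=L$ is connected and has no loops. Let $d(x,y)$ be the distance in $K$, viewed as a symmetric vertex-level filtration.

**Proposition 2.** *At time $0$ the blocks of $d$ are single vertices. At each time $t\ge1$ there is one block. Its group at time $1$ is the fundamental group of the clique complex of $K$, and the later groups are quotients of this one.*

**Example 2.** For $K=C_4$ the group is $\mathbb Z$, and $r_{1,1}(C_{4m},C_{4n})=\gcd(m,n)$ for the connected lifts. No finite set of anchors suffices.

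If the clique complex is a projective plane, the group is $\mathbb Z/2$ and $r_{1,1}$ has a two-term formula. Higman's group [15] is infinite but has no nontrivial finite quotient, so it gives a one-term formula.

### 5.1 Undecidability

> **Theorem 5.** No algorithm takes a finite connected simple graph $K$ and decides either of the following:
> 1. whether $d$ has a finite Künneth formula on $\mathcal S(K)\times\mathcal S(K)$;
> 2. whether there are $G\equiv G'$ in $\mathcal S(K)$ with $\mathrm{PH}(G\Box G,d)\ne\mathrm{PH}(G'\Box G',d)$.
>
> Moreover, no computable function of $|V(K)|$ bounds the size of the smallest such pair when one exists.

The second question asks whether the gain in expressivity exhibited in [1] occurs for one fixed rule, $d$, on one given class of stable colorings.

### 5.2 The Mixed Product

The isomorphism test of [1] compares $G\Box G$, $G\Box H$ and $H\Box H$. Formula (2) explains what the middle term contributes. For the filtration $d$, put
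$$\Delta(G,H)=r_{1,1}(G,G)-2r_{1,1}(G,H)+r_{1,1}(H,H).$$

> **Theorem 6.** On $\mathcal S(K)$, the function $r_{1,1}$ is a positive semidefinite kernel. If $K$ is triangle-free, then:
> 1. Two lifts satisfy $\Delta(G,H)=0$ if and only if $\mathrm{PH}(G\Box A,f)=\mathrm{PH}(H\Box A,f)$ for every colored graph $A$ and every filtration $f$.
> 2. If $K$ has a cycle, there are lifts with $\Delta(G,H)>0$ whose box squares no filtration separates.

The proof identifies the condition in part 1 with equality of permutation characters, which is the Gassmann–Sunada condition [14].

**Limitation.** Theorems 1 and 2 compare a filtration with PH of the same level, as do the expressivity experiments in [1]. For arbitrary colorings, we do not classify redundancy against both levels at once. Nor do we classify finite Künneth formulas there, although Theorem 4 gives a necessary condition. The graphs witnessing a gain may be disconnected.

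## 6 Conclusion

We determined which filtrations of a box product reduce to the same-level PH of its factors and, for stable colorings, which reduce to any finite list of invariants. The first property can be checked on submatrices of size at most $3\times3$, or on single squares of colors. The second is governed by the finite quotients of groups attached to the filtration, and it is undecidable. It remains open whether the existence of a finite Künneth formula on *all* colored graphs is decidable.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Given the color counts, the vertex-level diagrams carry the same information as the ranks of the maps $H_0(G[S'])\to H_0(G[S])$ for $S'\subseteq S$. This rank is $\sum_{P\cap S'\ne\emptyset}n_G(S,P)$. Subtracting it from the rank for $S'=S$ gives $\sum_{P\subseteq S\setminus S'}n_G(S,P)$, and Möbius inversion recovers $n_G$. At the edge level all vertices are born together, so the ranks are the numbers $b_G(J)$. ∎

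**Proof of Proposition 1.** A finite formula exists exactly when each $r_{s,t}$ has finite rank as a $\mathcal G\times\mathcal H$ matrix.

*Part 2.* Add the number of vertices to $I$, and let $k$ be the length of the resulting list. Some $r_{s,t}$ has linearly independent rows $G_0,\dots,G_k$. Choose integers $z_i$, not all zero, with $\sum z_iI(G_i)=0$. Both signs occur, since $I$ counts vertices. Let $G$ be the union of $z_i$ copies of each $G_i$ with $z_i>0$, and let $G'$ be the union of $-z_i$ copies of each $G_i$ with $z_i<0$. Then $I(G)=I(G')$, and the rows of $G$ and $G'$ differ by independence.

*Part 1.* If all ranks are finite, take as anchors finitely many columns that span the column space of each $r_{s,t}$. Otherwise, given any anchors $A_i$, apply part 2 to the list consisting of the color counts and all $r_{s,t}(\cdot,A_i)$.

*Part 3.* Writing $r=r_{s,t}$, symmetry and additivity give $2r(G,A)=r(G\sqcup A,G\sqcup A)-r(G,G)-r(A,A)$. The same holds for $G'$, and the claim follows. ∎

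### A.2 Proofs for Section 3

**Proof of Theorem 1.**

*Pattern I prevents redundancy.* After exchanging the factors if necessary, the pattern has rows $1,2,3\in X$ and columns $y_1,y_2\in Y$. Take vertices $p_1,p_2$ of color 1, vertices $w_{ij}$ of color 2 for $i,j\in\{1,2\}$, and vertices $q_1,q_2$ of color 3. Both $G$ and $G'$ have all edges $p_iq_j$ and $p_iw_{ij}$. In addition, $G$ has the edges $w_{ij}q_i$ and $G'$ has the edges $w_{ij}q_j$.

The subgraphs induced by at most two colors are isomorphic, and both graphs are connected. So $G\equiv_VG'$ by Lemma 1.

Let $A$ be an edge colored $y_1,y_2$. Then $(G\Box A)_t$ consists of $G[\{1,2\}]$ and $G[\{2,3\}]$, with corresponding vertices of color 2 joined. It has two components, while $(G'\Box A)_t$ has one.

*Pattern II prevents redundancy.* Call the rows $1,2,3$ and the columns $y_1,y_2,y_3$. Take two disjoint stars, each with a center of color 3, two leaves of color 1 and two leaves of color 2. Add two disjoint edges, each joining leaves of colors 1 and 2 within a star. In $G$, put one edge in each star. In $G'$, put both in the same star.

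The subgraphs induced by at most two colors are isomorphic, and each graph has two components that use all three colors. So $G\equiv_VG'$.

Let $A$ be the path colored $y_1,y_3,y_2$. The three layers of $(G\Box A)_t$ are $G$, $G[\{1\}]$ and $G[\{1,2\}]$. Only the four vertices of color 2 in the last layer are present at time $s$. Two of them are isolated at time $t$. Each of the other two is connected, through color 1, to its star in the first layer. Hence $r_{s,t}(G,A)=4$ and $r_{s,t}(G',A)=3$.

*Sufficiency.* Suppose that neither pattern occurs, and fix $t$. By Lemma 1 it suffices to prove (1).

*Step 1: in each component of the bipartite compatibility graph, the sets $N(x)$ form a chain, and so do the sets $N(y)$.* If $N(x)$ and $N(x')$ meet, they are nested, since otherwise rows $x,x'$ contain the transpose of I. Suppose that $N(x)$ and $N(x'')$ are disjoint and both meet $N(x')$. Then both lie inside $N(x')$, and rows $x,x',x''$ contain I. So meeting is transitive, which proves the claim for rows. The argument for columns is the same.

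*Step 2: the components.* Let $W$ be a component of $(G\Box H)_t$. Let $C\subseteq V(G)$ and $D\subseteq V(H)$ be its projections, which are connected, and let $P,R$ be their color sets. These colors lie in one component of the compatibility graph. By Step 1 we can choose $g^*\in C$ and $h^*\in D$ whose colors $x^*,y^*$ satisfy $N(x^*)=N(P)$ and $N(y^*)=N(R)$. Since $R\subseteq N(P)$ and $P\subseteq N(R)$, the pair $(P,R)$ is admissible.

Let $D'$ be the component of $H[N(P)]$ containing $D$. The set $\{g^*\}\times D'$ is connected at time $t$ and meets $W$, so it lies in $W$. Therefore $D'=D$. Likewise $C$ is a component of $G[N(R)]$. Moreover, for every such choice of $g^*$ and $h^*$, the component $W$ contains the *cross*
$$(\{g^*\}\times D)\cup(C\times\{h^*\}).$$
In particular, $(C,D)$ determines $W$.

Conversely, let $(P,R)$ be admissible. Let $C$ be a component of $G[N(R)]$ with color set $P$, and let $D$ be a component of $H[N(P)]$ with color set $R$. By admissibility, Step 1 again lets us choose $g^*,h^*$ as above. Their cross is present and connected at time $t$. No edge of $(G\Box H)_t$ leaves $C\times D$, so the component containing the cross has projections exactly $C$ and $D$.

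Thus exactly $n_G(N(R),P)\,n_H(N(P),R)$ components have color sets $(P,R)$.

*Step 3: $W$ meets $(G\Box H)_s$ if and only if $\min_{P\times R}f\le s$.* The forward direction is clear. For the converse, take $g\in C$ and $h\in D$ with colors $x,y$ such that $f(x,y)\le s$.

If $x$ is compatible with all of $R$, then $\{g\}\times D$ is connected and meets the cross, so $(g,h)\in W$. The same holds if $y$ is compatible with all of $P$.

Otherwise choose $y'\in R$ and $x'\in P$ with $f(x,y')>t$ and $f(x',y)>t$. By Step 1, $f(x',y')>t$. Rows $x^*,x,x'$ and columns $y^*,y,y'$ would form pattern II unless one of the five entries in row $x^*$ or column $y^*$ is at most $s$. All five of these color pairs occur on the cross, so $W$ meets $(G\Box H)_s$.

Steps 2 and 3 give (1). ∎

**Proof of Theorem 2.**

*Sufficiency.* Fix $t\ge0$. Let $K_{x,y}$ be the component of $x$ in the graph on $X$ whose edges and loops are the $e$ with $f(e,y)\le t$. Define $L_{x,y}$, a graph on a subset of $Y$, symmetrically.

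Suppose that $(xx',y)$ is present. Clearly $K_{x,y}=K_{x',y}$. If $(x,yy')$ is also present, the square rule shows that $(xx',y')$ and $(x',yy')$ are present. Induction along walks from $y$ gives $L_{x,y}\subseteq L_{x',y}$, and exchanging $x$ and $x'$ gives equality. The same argument applies to vertical types.

So the pair $(K_{x,y},L_{x,y})$ takes a constant value $(K_i,L_i)$ on each component of the graph of types, and that component is $K_i\Box L_i$. The part of $(G\Box H)_t$ above it is $(G|K_i)\Box(H|L_i)$, which gives the formula. Finally, $\beta_0(G|K_i)$ equals $b_G(E(K_i))$ minus the number of vertices of $G$ colored outside $K_i$. So $f$ is redundant by Lemma 1.

*Necessity.* Suppose the rule fails. After renaming colors and possibly exchanging the factors, there is a $t$ with
$$f(xx',y)\le t,\qquad f(x,yy')\le t,\qquad f(x',yy')>t.$$
In particular $x\ne x'$. Let $G$ be a path colored $x,x',x$ together with an isolated vertex of color $x'$. Let $G'$ be two disjoint edges colored $x,x'$. Then $G\equiv_EG'$.

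Let $A$ be the path colored $y,y',y$. At time $t$, the two outer layers of either product have all their edges. The three copies of a vertex are joined vertically exactly when it has color $x$. Let $i$ be the number of isolated vertices of color $x'$ in the first factor. The number of components is $2+2i$ if $f(xx',y')\le t$, and $4+i$ otherwise. Since $i=1$ for $G$ and $i=0$ for $G'$, the filtration is not redundant. ∎

### A.3 Proofs for Section 4

We use two facts about $G\in\mathcal S(K)$.

- **(a)** Every walk in $K$ lifts to a walk in $G$ from any vertex of its initial color. This is immediate from the definition. The lifted walk need not be unique.
- **(b)** A closed walk that is trivial in $F$ lifts to a *closed* walk from any vertex of its initial color. Indeed, it arises from the constant walk by inserting backtracks one at a time, and each backtrack $xx'x$ can be lifted to a backtrack $gg'g$.

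**Proof of Theorem 3.** The graph $(G\Box H)_t$ is the preimage of $(K\Box L)_t$ under the color map. By (a), each of its components maps onto a block $T$, and so meets $(G\Box H)_s$ exactly when $T$ meets $(K\Box L)_s$. It remains to count the components above a fixed block $T$.

Let $(x,y)$ be the base vertex of $T$, and call a closed walk in $T$ at $(x,y)$ a *circuit*. Write $g\xrightarrow{\gamma}g'$ if the horizontal projection of the circuit $\gamma$ lifts to a walk from $g$ to $g'$. Define $h\xrightarrow{\gamma}h'$ using the vertical projection.

Every component above $T$ contains a vertex colored $(x,y)$. Two such vertices $(g,h)$ and $(g',h')$ are connected if and only if
$$g\xrightarrow{\gamma}g'\ \text{ and }\ h\xrightarrow{\gamma}h'\quad\text{for one and the same circuit }\gamma.\tag{3}$$

*The $Q_T$-sets.* For vertices of color $x$, write $g\approx g'$ if $g\xrightarrow{\sigma}g'$ for some circuit $\sigma$ that is trivial in $Q_T$. This is an equivalence relation. Let $\Omega_T(G)$ be its set of classes, and put $[g]\cdot[\gamma]=[g']$ whenever $g\xrightarrow{\gamma}g'$.

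Such a $g'$ exists by (a). To see that the action is well defined, let $\gamma,\gamma_1$ agree in $Q_T$, and suppose that $g\xrightarrow{\gamma}g'$ and $g_1\xrightarrow{\gamma_1}g_1'$. If $\sigma$ witnesses $g\approx g_1$, then $\gamma^{-1}\sigma\gamma_1$ witnesses $g'\approx g_1'$. Define $\Omega'_T(H)$ in the same way.

*Claim: if $g\approx g'$, then $(g,h)$ and $(g',h)$ are connected for every $h$ of color $y$.* Let $\sigma$ witness $g\approx g'$, with class $(u,v)\in Z_T\times Z'_T$. Since $v\in Z'_T$, some circuit $\eta$ has class $(1,v^{-1})$. By (b), $g'\xrightarrow{\eta}g'$, and hence $g\xrightarrow{\sigma\eta}g'$. The circuit $\sigma\eta$ has class $(u,1)$, so (b) also gives $h\xrightarrow{\sigma\eta}h$. Now (3) proves the claim. The same claim holds in the second coordinate.

By (3), connected vertices give pairs in the same orbit of $\Omega_T(G)\times\Omega'_T(H)$. Conversely, suppose $([g'],[h'])=([g],[h])\cdot[\gamma]$. Lifting $\gamma$ from $(g,h)$ leads to some $(g'',h'')$ with $g''\approx g'$ and $h''\approx h'$. The claim connects this vertex to $(g',h')$. So components above $T$ correspond to orbits, which is the first equality in (2).

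The number of orbits is the dimension of the invariants in $\mathbb C[\Omega_T(G)]\otimes\mathbb C[\Omega'_T(H)]$. Both actions factor through a common finite quotient of $Q_T$, and permutation representations are self-dual. Schur's lemma gives the second equality. ∎

For Theorem 4 we need a supply of lifts. The group $F$ has a free normal subgroup $F_0$ of finite index. Let $\mathcal M$ be the set of finite-index normal subgroups of $F$ contained in $F_0$. Each $M\in\mathcal M$ defines a covering $K_M$ of $K$ whose fibers are $F/M$, with closed walks acting by right multiplication. A loop in $K_M$ would give an element of order two in $M$. So $K_M$ is simple and is a lift of $K$.

Let $F_T\le F$ be the first projection of $\Gamma_T$. Sending $u$ to the class of any $(u,v)\in\Gamma_T$ defines a surjection $\alpha_T:F_T\to Q_T$ with kernel $Z_T$. Put
$$U_T(M)=\alpha_T(F_T\cap M),$$
a normal subgroup of finite index in $Q_T$. Define $\mathcal M'$, $L_{M'}$ and $U'_T(M')$ likewise for the second factor.

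**Lemma 2.**

1. *The $Q_T$-set $\Omega_T(K_M)$ is a nonempty union of copies of $Q_T/U_T(M)$.*
2. *Every finite-index subgroup $U\le Q_T$ contains $U_T(M)$ for some $M\in\mathcal M$.*

*Proof.* Walks lift uniquely to $K_M$. So $\Omega_T(K_M)$ is the set of cosets $wMZ_T$ with $w\in F$, and $u\in F_T$ sends $wMZ_T$ to $wuMZ_T$. Every stabilizer in $F_T$ equals $F_T\cap MZ_T=(F_T\cap M)Z_T$. This proves part 1.

For part 2 we use M. Hall's theorem: *a finitely generated subgroup of a free group of finite rank is a free factor of a subgroup of finite index* ([13]; see also [9]). Thus there is a retraction $F_1\to F_T\cap F_0$, where $F_1\le F_0$ has finite index. The preimage of $\alpha_T^{-1}(U)\cap F_0$ under this retraction has finite index in $F$. Its intersection with $F_T$ is $\alpha_T^{-1}(U)\cap F_0$. Take $M$ to be its normal core in $F$. ∎

**Proof of Theorem 4.** Statements 1 and 2 are equivalent by Proposition 1.

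Suppose that statement 3 holds. Then the intersection of all finite-index subgroups of $Q_T$ is a normal subgroup of finite index. Every $\rho$ in (2) factors through the resulting finite quotient, so (2) has finitely many terms.

Now suppose that a block $T_0$ at time $t$ violates statement 3. We show that $r_{t,t}$ has infinite rank already on lifts. The point is to rule out cancellation between different blocks.

Every finite-index subgroup $U$ of $Q_{T_0}$ has a proper subgroup of finite index. Otherwise $U$ would lie in every finite-index subgroup of $Q_{T_0}$, and only finitely many subgroups contain $U$.

The sets $\mathcal M$ and $\mathcal M'$ are closed under intersection, so Lemma 2(2) can be applied to all blocks at once. Using it alternately on the two factors, choose $M'_1,M_1,M'_2,M_2,\dots$ such that, for every block $T$ at time $t$,
$$U'_T(M'_1)\supseteq U_T(M_1)\supseteq U'_T(M'_2)\supseteq U_T(M_2)\supseteq\cdots,$$
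with all inclusions strict for $T=T_0$.

Let $q_{T,i}$ and $q'_{T,j}$ be the indices of $U_T(M_i)$ and $U'_T(M'_j)$ in $Q_T$. Let $a_{T,i}\ge1$ and $a'_{T,j}\ge1$ be the numbers of copies in Lemma 2(1). For normal subgroups $U,U'$ of a group $Q$, the number of orbits on $Q/U\times Q/U'$ is $[Q:UU']$. Theorem 3 therefore gives
$$B_{ij}:=r_{t,t}(K_{M_i},L_{M'_j})=\begin{cases}\sum_Ta_{T,i}\,a'_{T,j}\,q'_{T,j}&\text{if }j>i,\\ \sum_Ta_{T,i}\,a'_{T,j}\,q_{T,i}&\text{if }j\le i.\end{cases}$$

Define $B'_{ij}$ by the first expression for all $i,j$. The rank of $B'$ is at most the number of blocks. The matrix $B-B'$ is lower triangular, and its diagonal entries are
$$\sum_Ta_{T,i}\,a'_{T,i}\,(q_{T,i}-q'_{T,i})>0.$$
Hence $B-B'$ has infinite rank, and so does $B$. Thus statement 1 fails.

For the last assertion, apply parts 2 and 3 of Proposition 1 to the class of lifts, with $I$ consisting of the color counts and the invariants of Lemma 1. ∎

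### A.4 Proofs for Section 5

**Proof of Proposition 2.** At time $0$ only the vertices $(x,x)$ are present, and there are no edges. For $t\ge1$, every present vertex $(x,y)$ reaches the diagonal by moving $x$ along a shortest path to $y$. Any walk in $K$ can be *traced diagonally*, by replacing each step $x\to x'$ with $(x,x)\to(x',x)\to(x',x')$. So there is a single block $T_t$, which we base at $(o,o)$, and $\Gamma_{T_t}$ contains the diagonal of $F\times F$. Consequently $Q_{T_t}\cong F/Z_{T_t}$, and $Z_{T_t}$ grows with $t$.

Let $F_\triangle$ be the subgroup of $F$ generated by all $w\tau w^{-1}$, where $w$ is a walk from $o$ to some $x$ and $\tau$ is a triangle at $x$. It is normal, and $F/F_\triangle$ is the edge-path group of the clique complex. It remains to show that $Z_{T_1}=F_\triangle$.

Trace $w$ diagonally, go around $\tau$ horizontally, and return along the first part. This circuit stays in $T_1$ and has class $(w\tau w^{-1},1)$. So $F_\triangle\subseteq Z_{T_1}$.

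Conversely, take a walk in $T_1$ from $(o,o)$ to $(x,y)$ with projections $u,v$. Form the closed walk $u\,(xy)\,v^{-1}$ in $K$, omitting the middle step if $x=y$. A further horizontal step to $(x',y)$ replaces $xy$ by $xx'y$, where $x,x',y$ are pairwise equal or adjacent. This does not change the class in $F/F_\triangle$, and neither does a vertical step. Hence
$$uv^{-1}\in F_\triangle\quad\text{for all }(u,v)\in\Gamma_{T_1}.\tag{4}$$
Taking $v=1$ gives $Z_{T_1}\subseteq F_\triangle$. ∎

**Proof of Theorem 5.** By Bridson and Wilton [11, Theorem A], *no algorithm decides whether a finitely presented group has a proper subgroup of finite index.*

Given a finite presentation of a group $\Lambda$, triangulate a presentation complex of the free product $\Lambda*\Lambda$. Let $K$ be the 1-skeleton of the barycentric subdivision. This subdivision is the clique complex of $K$, so $Q_{T_1}\cong\Lambda*\Lambda$ by Proposition 2. The construction is effective.

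*Case 1: $\Lambda$ has no proper subgroup of finite index.* Then $\Lambda*\Lambda$ and its quotients act trivially on every finite set. For $t\ge1$, the size of $\Omega_{T_t}(G)$ is therefore its number of orbits. Every closed walk at $o$ can be traced diagonally, so two vertices of color $o$ give the same orbit exactly when they are connected in $G$. Every component of $G$ contains such a vertex, so there are $\beta_0(G)$ orbits. The same holds for the second factor, and Theorem 3 gives
$$r_{s,t}(G,H)=\beta_0(G)\,\beta_0(H)\qquad(0\le s\le t,\ t\ge1).$$
For $t<1$ there are no edges, and $r_{s,t}$ is a bilinear expression in the vertex counts. So a finite formula exists, and there is no pair as in question 2.

*Case 2: $\Lambda$ has a proper subgroup of finite index.* Then $\Lambda$ maps onto a nontrivial finite group $E$, and $\Lambda*\Lambda$ maps onto $E*E$. This group is infinite and virtually free, so it has infinitely many subgroups of finite index. By Theorem 4 there is no finite formula, and a pair as in question 2 exists.

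An algorithm for either question would thus contradict [11]. Finally, whether a given pair answers question 2 can be checked by a finite computation, using Lemma 1. A computable bound on the size of the smallest pair would decide that question by exhaustive search. ∎

**Proof of Theorem 6.** Swapping coordinates sends circuits of $T_1$ to circuits and exchanges their projections. By (4), it preserves their classes in $Q_{T_1}=F/F_\triangle$. So $\Omega_{T_1}(G)=\Omega'_{T_1}(G)$ as $Q_{T_1}$-sets, and (2) becomes
$$r_{1,1}(G,H)=\sum_\rho m_\rho(G)\,m_\rho(H),\qquad \Delta(G,H)=\sum_\rho\big(m_\rho(G)-m_\rho(H)\big)^2.$$
This proves positive semidefiniteness.

Now let $K$ be triangle-free, so that $Q_{T_1}=F$. For a lift $G$, the set $\Omega_{T_1}(G)$ is the fiber over $o$ with its monodromy action. Hence $\Delta(G,H)=0$ exactly when the two fibers give isomorphic permutation representations of $F$.

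*Part 1.* Suppose $\Delta(G,H)=0$. The fibers have the same size, so the color counts agree. Given $A$ and $f$, we may assume by additivity that $A$ is connected. Give each vertex of $A$ its own color and pull $f$ back to these colors. Then $A\in\mathcal S(A)$, and $\Omega'_T(A)$ is a single point for every block $T$ of $K\Box A$.

The contribution of $T$ to (2) is then the number of $F_T$-orbits on a fiber of $G$. This is the dimension of the $F_T$-invariants of the permutation representation, so it is the same for $H$. Thus the diagrams agree. For the converse, take $f=d$ with $A=G$ and with $A=H$.

*Part 2.* The group $F$ is free of positive rank. For each partition of $n$, let one free generator act on $n$ points with that cycle type, and let the others act trivially. The fixed-point counts of the powers of a permutation determine its cycle type. We obtain $p(n)$ lifts with the same color counts and with $\Delta>0$ for every two of them, where $p$ is the partition function.

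Up to an increasing change of time, there are finitely many filtrations on $X\times X$. So the values $r_{s,t}(G,G)$, over all filtrations, form a list whose length does not depend on $n$. Its entries are integers between $0$ and $(n|X|)^2$, so only polynomially many lists occur. Since $p(n)$ grows faster than every polynomial, for large $n$ two of the lifts have the same list. No filtration separates their box squares. ∎
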